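# THE NUMBER OF LIMITS NEEDED FOR OPTIMALITY CONDITIONS WITHOUT GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot's second-order projective tangent set is obtained from feasible sequences by taking two limits in succession, without reference to the objective. We study all constructions of this kind: each limit is that of an arbitrary function of the current point and of the previous limits, with values in a compact metric space. For $n,m\ge2$ we find the least number $R(n,m)$ of limits with which such a construction can characterize growth of order $m$ on all closed subsets of $\mathbb R^n$. For quadratic growth this number is $n$, so that two limits never suffice when $n\ge3$. For fixed $n$ it grows like $m^n$. For semialgebraic constructions with $k\ge1$ limits and $p$ free parameters, such as multipliers, the exact requirement is $p+k\ge R(n,m)$. The counterexamples are nonconvex: convergent sequences in the first setting and polynomial arcs in the second.

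**Key words.** asymptotic tangent cone, growth condition, lower bound, optimality conditions, projective tangent set, second-order conditions

**AMS subject classifications.** 90C46, 49J53, 90C30, 14P10

## 1. Introduction

Optimality conditions based on tangent sets separate the constraint from the objective: the tangent set is computed once and is then tested against the derivatives of any function. In [13], Penot enlarged the usual second-order tangent set by points at infinity. The resulting projective tangent set, and in particular its asymptotic part, is now a standard tool for nonconvex constraints [5], [9], [11]. Penot observed that the conditions it yields are simpler than those of his paper [12], which combine the feasible set with the gradient of the objective, but also less selective.

We ask whether this loss could be avoided by a better definition. The projective tangent set comes from a familiar procedure. One normalizes a feasible sequence and extracts a limit; one then uses this limit to normalize the sequence again and extracts a second limit. We allow arbitrary normalizations and call the number of steps the *depth*. We prove that, for $n,m\ge2$, the least depth at which growth of order $m$ can be characterized on all closed subsets of $\mathbb R^n$ is

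$$
R(n,m)=\begin{cases}2+\lfloor (m-1)^2/4\rfloor, & n=2,\\[2pt] 1+H(m)-H(\lfloor m/2\rfloor)-H(\lceil m/2\rceil), & n\ge3,\end{cases}\qquad H(l):=\binom{n+l-1}{n}. \tag{1}
$$

The first values are as follows.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|---|
| $n=2$ | 2 | 3 | 4 | 6 | 8 |
| $n=3$ | 3 | 6 | 13 | 22 | 37 |
| $n=4$ | 4 | 10 | 26 | 51 | 97 |

Thus $R(n,2)=n$, and $R(n,m)\sim(1-2^{1-n})m^n/n!$ as $m\to\infty$. One might expect $m$ limits to suffice at order $m$. This is true only for $n=2$ and $m\le4$.

The main point is the lower bound. At any smaller depth, two compact sets receive the same tangent set, although a polynomial has a strict minimum of order $m$ on one and a strict maximum of order $m$ on the other.

Section 2 contains the definitions, and section 3 shows that the depth (1) is sufficient. The lower bound is proved in section 4. In section 5 we treat semialgebraic constructions with free parameters, for which each parameter replaces exactly one limit. There we also give an explicit second-order counterexample for constructions invariant under isometries. Related results and the scope of ours are discussed in section 6.

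## 2. Tangent schemes

Throughout, $n,m\ge2$, $X=\mathbb R^n$ has the Euclidean norm, and $X_*=X\setminus\{0\}$. The reference point is $0$. Feasible sets are closed and contain $0$. Objectives are $m$ times differentiable at $0$ and vanish there. A *null sequence* is a sequence of $X_*$ tending to $0$. We set

$$
\mu_m(f,F):=\liminf_{x\to0,\ x\in F\setminus\{0\}}\frac{f(x)}{|x|^m}.
$$

Growth of order $m$ means that $\mu_m(f,F)>0$. We write $b_{<l}$ for $(b_1,\dots,b_{l-1})$.

**DEFINITION 1.** A *tangent scheme* $\varphi$ of depth $k$ consists of a compact metric space $K$ and mappings

$$
\varphi_l:K^{l-1}\times X_*\to K,\qquad l=1,\dots,k.
$$

A null sequence $(x_\nu)$ has *signature* $b\in K^k$ if $\varphi_l(b_{<l},x_\nu)\to b_l$ for each $l$. The *tangent set* $T_\varphi(F)$ is the set of signatures of null sequences of $F$. The scheme is *exact at order $m$* if $T_\varphi(F)=T_\varphi(G)$ implies $\mu_m(f,F)=\mu_m(f,G)$ for every objective $f$.

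No continuity, measurability, or invariance is required of the $\varphi_l$. A null sequence has at most one signature, and it always has a subsequence with a signature. By taking products, finitely or countably many schemes of depth $k$ can be *juxtaposed* into one scheme of depth $k$. So the depth counts only limits which have to wait for previous ones.

Recall from [13] that $(w,r)\in X\times\mathbb R_+$ belongs to $\widehat T^2(F,0,v)$ if there are positive numbers $t_\nu\to0$, $r_\nu\to r$ and vectors $w_\nu\to w$ such that $t_\nu/r_\nu\to0$ and

$$
x_\nu:=t_\nu v+\frac{t_\nu^2}{2r_\nu}w_\nu\in F.
$$

The slices $r=1$ and $r=0$ are the second-order tangent set and the asymptotic second-order tangent cone. For a given $v$, put $x^\perp:=x-\langle x,v\rangle v$. Let $\pi$ be the scheme of depth two, with values in the closed unit ball, given by

$$
\pi_1(x)=\frac{x}{|x|},\qquad \pi_2(v,x)=\frac{x^\perp}{|x|^2+|x^\perp|}.
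$$

**PROPOSITION 2.1.** *Let $|v|=1$ and $r\ge0$. Then $(w,r)\in\widehat T^2(F,0,v)$ iff $w^\perp=(2r+|w^\perp|)\,b$ for some $b$ with $(v,b)\in T_\pi(F)$. Hence $T_\pi(F)$ and the family of the sets $\widehat T^2(F,0,v)$, $|v|=1$, determine each other.*

*Proof.* Given sequences as above, put $\varepsilon_\nu=t_\nu^2/(2r_\nu)=o(t_\nu)$. Then $x_\nu/|x_\nu|\to v$, $|x_\nu|^2/\varepsilon_\nu\to2r$, and

$$
w_\nu^\perp=\big(|x_\nu|^2/\varepsilon_\nu+|w_\nu^\perp|\big)\,\pi_2(v,x_\nu).
$$

Any cluster point $b$ of $\pi_2(v,x_\nu)$ is as required.

Conversely, let $(x_\nu)$ in $F$ have signature $(v,b)$, with $w^\perp=(2r+|w^\perp|)b$. Since $\sigma_\nu:=|x_\nu|^2+|x_\nu^\perp|=o(|x_\nu|)$, there are positive $\varepsilon_\nu=o(|x_\nu|)$ with $\sigma_\nu/\varepsilon_\nu\to2r+|w^\perp|$. Then $x_\nu^\perp/\varepsilon_\nu\to w^\perp$ and $|x_\nu|^2/\varepsilon_\nu\to2r$. For large $\nu$, take $t_\nu=\langle x_\nu-\varepsilon_\nu w,v\rangle$, $r_\nu=t_\nu^2/(2\varepsilon_\nu)$, and $w_\nu=(x_\nu-t_\nu v)/\varepsilon_\nu$. □

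Some constructions also involve data which are not limits, for instance a multiplier or some derivatives of the objective. A single real number can encode a whole Taylor polynomial, so counting such data makes sense only under a regularity assumption.

**DEFINITION 2.** A *semialgebraic scheme* of depth $k\ge1$ with $p\ge0$ parameters consists of a Euclidean space $Z$, bounded semialgebraic mappings $\varphi_l:\mathbb R^p\times Z^{l-1}\times X_*\to Z$ for $l<k$, and a semialgebraic multimapping $\varphi_k:\mathbb R^p\times Z^{k-1}\times X_*\rightrightarrows Z$. A null sequence has signature $(a,b)\in\mathbb R^p\times Z^k$ if

$$
\operatorname{dist}\big(b_l,\varphi_l(a,b_{<l},x_\nu)\big)\to0,\qquad l=1,\dots,k.
$$

The set $T_\varphi(F)$ and exactness are defined as before.

For $k=1$, the set $T_\varphi(F)$ records the outer limits $\limsup_{x\to0,\,x\in F\setminus\{0\}}\varphi_1(a,x)$ for all $a\in\mathbb R^p$.

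The number (1) comes from the following spaces of polynomials. Write $x=(z,u,y)$ with $z,y\in\mathbb R$ and $u\in\mathbb R^{n-2}$. For $0\le j<m$, let $V_j$ be spanned by the monomials whose degree in $y$ is less than $j$ and whose total degree lies in

$$
[j,m-1]\ \text{ if } n\ge3,\qquad [j+1,m-1]\ \text{ if } n=2.
$$

There are $H(l)$ monomials of degree less than $l$. Thus $\dim V_j=H(m)-H(j)-H(m-j)$ if $n\ge3$, while $\dim V_j=j(m-1-j)$ if $n=2$. The differences $H(l+1)-H(l)$ increase, and in both cases the maximum is attained at $j=\lfloor m/2\rfloor$. Therefore

$$
\max_j\dim V_j=\dim V_{\lfloor m/2\rfloor}=\begin{cases}R(n,m)-2,& n=2,\\ R(n,m)-1,& n\ge3.\end{cases} \tag{2}
$$

## 3. Optimality conditions

The purpose of this section is to show that the lower bounds obtained later are attained. The first lemma is a form of the known decomposition of a sequence into successive dominant directions [4], [7].

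**LEMMA 3.1.** *Given $h:X_*\to\mathbb R^k$, define a scheme of depth $k$ by*

$$
\varphi_l(b_{<l},x)=\frac{P_lh(x)}{1+|P_lh(x)|},
$$

*where $P_l$ is the orthogonal projection onto $\{b_1,\dots,b_{l-1}\}^\perp$. Let $(x_\nu)$ have signature $b$ and let $c\in\mathbb R^k\setminus\{0\}$. Then there is a first index $l$ such that $|b_l|<1$ or $\langle c,b_l\rangle\ne0$, and*

$$
\langle c,h(x_\nu)\rangle\to\frac{\langle c,b_l\rangle}{1-|b_l|}\in[-\infty,+\infty].
$$

*Proof.* If there were no such index, $b_1,\dots,b_k$ would be an orthonormal basis orthogonal to $c$. For the first one we have $P_lc=c$. Hence $\langle c,h(x)\rangle=\langle c,\varphi_l(b_{<l},x)\rangle/(1-|\varphi_l(b_{<l},x)|)$. □

**EXAMPLE 3.1.** Take $h(x)=x/|x|^2$. The first two limits are those of $\pi$, so this scheme continues Penot's construction up to depth $n$. Along a sequence with signature $b$,

$$
\frac{f(x_\nu)}{|x_\nu|^2}\to\frac{f'(0)b_l}{1-|b_l|}+\frac12f''(0)b_1b_1,
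$$

where $l$ is given by the lemma for $c=\nabla f(0)$, and the first term is omitted if $f'(0)=0$. The scheme is therefore exact at order two. In particular, $\pi$ is exact at order two in the plane.

For higher orders we first simplify the objective, using finite versions of Weierstrass preparation and of Hensel's lemma. A *form* is a homogeneous polynomial. The *initial form* of a polynomial is its nonzero homogeneous part of least degree.

**LEMMA 3.2.** *Let the polynomial $f$ have initial form $g_0h_0$, where $g_0,h_0$ are forms of degrees $\delta,j$ and $r:=\delta+j<m$. Assume one of the following:*

(a) *$\delta=0$ and the coefficient of $y^j$ in $h_0$ is $1$;*

(b) *$n=2$, $h_0=y^j$, and $g_0(1,0)\ne0$.*

*Then there are forms $g_i,h_i$ of degrees $\delta+i$, $j+i$, for $1\le i\le m-r$, such that $h_i$ has degree less than $j$ in $y$ and*

$$
f=(g_0+\dots+g_{m-r})(h_0+\dots+h_{m-r})+O(|x|^{m+1}).
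$$

*Proof.* Identifying the terms of degree $r+i$ gives an equation $h_0g_i+g_0h_i=\Theta$, where the form $\Theta$ is known from the previous steps. In case (a), divide $\Theta$ by $h_0$ as polynomials in $y$. In case (b), let $h_i(1,y)$ be the Taylor polynomial of degree less than $j$ of $\Theta(1,y)/g_0(1,y)$ at $y=0$. Then $y^j$ divides $\Theta-g_0h_i$, and the quotient is $g_i$. □

**THEOREM 3.3.** *If $p\ge0$, $k\ge1$, and $p+k\ge R(n,m)$, some semialgebraic scheme $\varphi$ of depth $k$ with $p$ parameters is exact at order $m$. When $p=0$ it can be taken to be a tangent scheme, and*

$$
\mu_m(f,F)=\min\{E(f,b):b\in T_\varphi(F)\},
$$

*where $E(f,b)\in[-\infty,+\infty]$ depends only on $b$ and on the Taylor polynomial of order $m$ of $f$, and $\min\emptyset=+\infty$.*

Thus the condition $E(f,\cdot)\ge0$ on $T_\varphi(F)$ is necessary for a local minimum, and its strict form is equivalent to growth of order $m$.

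*Proof.* All stages will be single-valued and bounded. Say that a signature *evaluates* a function if the function has one and the same limit in $[-\infty,+\infty]$ along all sequences with this signature.

Consider an affine family of semialgebraic functions $\chi_0+\sum_{i=1}^dc_i\chi_i$, with $d+1\le p+k$. Ignoring superfluous parameters and stages, suppose that $p\le d$ and $k=d+1-p$. Apply Lemma 3.1 to

$$
h=\Big(\chi_0+\sum_{i=1}^pa_i\chi_i,\ \chi_{p+1},\dots,\chi_d\Big).
$$

The member with coefficients $c$ is evaluated by every signature $(a,b)$ with $a=(c_1,\dots,c_p)$. We call this the scheme of the family.

Let $n\ge3$. Choose a finite set $A$ of unit vectors on which no nonzero form of degree less than $m$ vanishes identically. For each element of $A$, choose orthonormal coordinates having it as last basis vector. Juxtapose the mapping $x/|x|$ and the schemes of the families $|x|^{-m}(y^j+V_j)$, $1\le j<m$, in all these coordinates. This is possible by (2).

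Let $n=2$. For a unit vector $v$, use the coordinates $z=\langle x,v\rangle$, $y=\det(v,x)$, and juxtapose the schemes of the families $|x|^{\delta-m}(y^j+V_j)$, $0\le\delta,j<m$. They depend semialgebraically on $v$, and by (2) one stage or one parameter can be spared. If $p=0$, obtain $v$ from a preliminary stage $x/|x|$. If $p\ge1$, obtain $v$ from the spare parameter through a semialgebraic surjection of $\mathbb R$ onto the circle, and juxtapose $x/|x|$.

In all cases a signature determines the limit of $x_\nu/|x_\nu|$. We claim that, given $f$, every null sequence has a subsequence with a signature which evaluates $f/|x|^m$.

We may replace $f$ by its Taylor polynomial of order $m$ and assume that $x_\nu/|x_\nu|\to v$. If $f$ has no term of degree less than $m$, the limit is $f(v)$. Otherwise Lemma 3.2 applies: case (a) in one of the chosen coordinate systems if $n\ge3$, and case (b) in the coordinates attached to $v$ if $n=2$. The polynomial $\bar h:=h_0+\dots+h_{m-r-1}$ lies in $y^j+V_j$. Along any null sequence with direction $v$,

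$$
\frac{f(x)}{|x|^m}=\big(g_0(v)+o(1)\big)\Big(\frac{\bar h(x)}{|x|^{m-\delta}}+h_{m-r}(v)+o(1)\Big)+o(1),\qquad g_0(v)\neq0 .
$$

Choose the parameters corresponding to $\bar h$, and to $v$ when $n=2$ and $p\ge1$, and pass to a subsequence having a signature for these parameters. This proves the claim.

It follows that $\mu_m(f,F)$ is the least of the limits given by those elements of $T_\varphi(F)$ which evaluate $f/|x|^m$. When $p=0$ there is no parameter to choose, and every signature evaluates $f/|x|^m$. □

## 4. The lower bound

In this section and the next one, $d:=R(n,m)-1$. We first construct a $d$-dimensional family of truncated arcs such that, for each of them, some objective detects the next coefficient at order $m$. We then show that each stage of a scheme can be made to reveal only one of the $d$ coordinates of the family.

Given a polynomial mapping $\Psi:\mathbb R^2\to X$ and $\xi=(\xi_0,\dots,\xi_{e-1})\in\mathbb R^e$, we write

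$$
\gamma_\xi(s,\lambda):=\Psi\big(s,\ \xi_0+\xi_1s+\dots+\xi_{e-1}s^{e-1}+\lambda s^e\big).
$$

**PROPOSITION 4.1.** *There exist integers $N,e\ge1$, a polynomial mapping $\Psi(s,\eta)=s^N(1,u(s),\eta)$, and a nonempty smooth submanifold $M\subset\mathbb R^e$ of dimension $d$ with the following property. For each $\xi\in M$ there is a polynomial $f$ of degree at most $m$, with $f(0)=0$, such that for all $\lambda\in\mathbb R$*

$$
\frac{f(\gamma_\xi(s,\lambda'))}{|\gamma_\xi(s,\lambda')|^m}\to\lambda\quad\text{as }(s,\lambda')\to(0_+,\lambda). \tag{3}
$$

*Proof.* Along these points, $|x|/z$ has a positive limit independent of $\lambda$. It is therefore enough to find $f$ for which $f/z^m$ tends to a nonconstant affine function of $\lambda$: one then subtracts a multiple of $z^m$ and multiplies by a constant. Put $j=\lfloor m/2\rfloor$.

*The case $n\ge3$.* Let

$$
u(s)=(s,s^m,s^{m^2},\dots,s^{m^{n-3}})\in\mathbb R^{n-2},\qquad \omega^0(s)=(1+s)^{1/j}.
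$$

Let $h\in V_j$ be a nonzero form. Distinct monomials in $u$ of degree less than $m$ become distinct powers of $s$. Hence

$$
h(1,u(s),\omega^0(s))=\sum_{i<j}Q_i(s)\,\omega^0(s)^i \tag{4}
$$

with polynomials $Q_i$ not all zero. By Eisenstein's criterion, $\eta^j-(1+s)$ is irreducible over $\mathbb R(s)$, so (4) is a nonzero analytic germ at $s=0$. These germs lie in a finite dimensional space, so their orders of vanishing are bounded. Choose an integer $N$ greater than all these orders, and set $e=N(m-j)$.

For $q\in V_j$ define

$$
P(q,s,\eta):=s^{-Nj}(y^j+q)(\Psi(s,\eta)).
$$

This is a polynomial. For $q^0:=-z^j-z^{j-1}u_1\in V_j$ it equals $\eta^j-1-s$. The implicit function theorem gives an analytic function $\omega(q,s)$ near $(q^0,0)$ such that $\omega(q^0,\cdot)=\omega^0$, with $P=0$ and $\partial_\eta P\ne0$ at $(q,s,\omega(q,s))$. Write $\omega(q,s)=\sum_{i\ge0}\omega_i(q)s^i$ and set $\xi(q)=(\omega_0(q),\dots,\omega_{e-1}(q))$.

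The derivative of $\omega(\cdot,s)$ at $q^0$ in a direction $h\in V_j\setminus\{0\}$ is

$$
-\frac{s^{-Nj}\,h(\Psi(s,\omega^0(s)))}{j\,\omega^0(s)^{j-1}}. \tag{5}
$$

Let $h_*$ be the initial form of $h$, of degree $i\le m-1$. Then

$$
h(\Psi(s,\omega^0(s)))=s^{Ni}\big(h_*(1,u(s),\omega^0(s))+O(s^N)\big),
$$

which has order less than $N(i+1)\le Nm$ by the choice of $N$. Thus (5) has order less than $e$, which means that $\xi'(q^0)h\ne0$. So $\xi$ maps a neighborhood of $q^0$ onto a submanifold $M$ of dimension $\dim V_j=d$.

For $\xi=\xi(q)$, take $f=y^j+q$. If $\eta=\sum_{i<e}\xi_is^i+\lambda's^e$, then $\eta-\omega(q,s)=(\lambda'-\omega_e(q)+O(s))s^e$. Consequently, at the point $\Psi(s,\eta)$,

$$
f/z^m=s^{-e}P(q,s,\eta)\to\partial_\eta P(q,0,\xi_0)\,(\lambda-\omega_e(q)). \tag{6}
$$

*The case $n=2$.* Take $N=j$ and $e=d=1+j(m-1-j)$. If $m=2$, then $\gamma_\xi(s,\lambda)=(s,\xi_0s+\lambda s^2)$, and we take $M=\mathbb R$ and $f=y-\xi_0z$.

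Let $m\ge3$, so that $e\ge2$. For $q\in V_j$, set $f_q=y^j-z^{j+1}+q$ and

$$
P(q,s,\zeta):=s^{-j(j+1)}f_q(s^j,s^{j+1}\zeta).
$$

Then $P(0,s,\zeta)=\zeta^j-1$. The monomial $z^{i-t}y^t$ of $V_j$, where $j<i<m$ and $0\le t<j$, contributes $s^{j(i-j-1)+t}\zeta^t$ to $P$. These exponents of $s$ run exactly once through $0,\dots,e-2$.

Let $\omega(q,s)$ be the analytic solution of $P=0$ near $(q,s)=(0,0)$ with $\omega(0,s)=1$. Its derivatives at $q=0$ in the directions of the monomials are the functions $-s^l/j$, $0\le l\le e-2$. Hence the mapping which sends $(\theta,q)\in\mathbb R\times V_j$ to the first $e$ Taylor coefficients of $\theta+s\,\omega(q,s)$ is a diffeomorphism of a neighborhood of $(0,0)$ onto an open set $M\subset\mathbb R^e$.

For $\xi$ corresponding to $(\theta,q)$, take $f(z,y)=f_q(z,y-\theta z)$. At $\Psi(s,\eta)$ we have $f/z^m=s^{-(e-1)}P(q,s,\zeta)$, where $\zeta=(\eta-\theta)/s$. For $\eta=\sum_{i<e}\xi_is^i+\lambda's^e$,

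$$
\zeta-\omega(q,s)=(\lambda'-\omega_{e-1}(q)+O(s))\,s^{e-1},
$$

and we conclude as in (6). □

The next lemma deals with one stage of a scheme. It says that any sequence in a compact metric space can be made to converge by fixing one coefficient, while the following coefficient remains completely undetermined.

**LEMMA 4.2.** *Let $J$ be a nonempty open interval, $(\alpha_\nu)$ a real sequence which clusters at every point of $J$, and $(\beta_\nu)$ a sequence in a compact metric space. For $c\in J$ let*

$$
\rho_\nu(c)=\frac{\alpha_\nu-c+\varepsilon_\nu(c)}{\tau_\nu},
$$

*where $\tau_\nu\to0_+$ and the $\varepsilon_\nu$ are continuous functions tending pointwise to $0$. Then there exist $c\in J$ and a subsequence along which $(\beta_\nu)$ converges and $(\rho_\nu(c))$ clusters at every real number.*

*Proof.* Fix a sequence $(r_i)$ which clusters at every real number. We construct decreasing infinite sets $S_i\subset\mathbb N$, nested nonempty open intervals $I_i$, and increasing indices $\nu_i\in S_i$, such that $(\alpha_\nu)_{\nu\in S_i}$ clusters at every point of $I_i$. Start with $S_0=\mathbb N$, $I_0=J$, $\nu_0=0$.

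Split $S_{i-1}$ into finitely many parts, on each of which the values $\beta_\nu$ form a set of diameter at most $1/i$. The cluster sets of $(\alpha_\nu)$ along these parts are closed and cover $I_{i-1}$. So for one part, which we call $S_i$, the cluster set contains a nonempty open interval $I\subset I_{i-1}$.

Take $c'<\alpha<c''$ in $I$. Along a subsequence of $S_i$ on which $\alpha_\nu\to\alpha$, we have $\rho_\nu(c')\to+\infty$ and $\rho_\nu(c'')\to-\infty$. By continuity, there is $\nu_i\in S_i$ with $\nu_i>\nu_{i-1}$ such that $\rho_{\nu_i}$ takes the value $r_i$ in $I$. Let $I_i$ be a nonempty open interval, with compact closure contained in $I$, on which $|\rho_{\nu_i}-r_i|<1/i$.

The intervals $I_i$ have a common point $c$. The sequence $(\beta_{\nu_i})$ is Cauchy, and $\rho_{\nu_i}(c)-r_i\to0$. □

**LEMMA 4.3.** *There exist indices $0\le i_1<\dots<i_d<e$, nonempty bounded open intervals $J_l$, and a smooth mapping $\xi:J_1\times\dots\times J_d\to M$ such that $\xi_{i_l}(c)=c_l$ for each $l$, and $\xi_i(c)$ depends only on those $c_l$ for which $i_l\le i$.*

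*Proof.* Regard $\xi_0,\dots,\xi_{e-1}$ as functions on $M$. The ranks of the mappings $(\xi_0,\dots,\xi_i)$ are lower semicontinuous, so they are all constant near a point where their sum is maximal. Let $i_1,\dots,i_d$ be the indices at which the rank increases. Near this point the functions $\xi_{i_l}$ form a chart, and the differential of $\xi_i$ is a combination of the differentials of those $\xi_{i_l}$ with $i_l\le i$. It remains to restrict the chart to a box. □

**THEOREM 4.4.** *Let $\varphi$ be a tangent scheme on $\mathbb R^n$ of depth less than $R(n,m)$. Then there exist countable compact sets $F_+,F_-$, with $0$ as their only accumulation point, and a polynomial $f$ of degree at most $m$ such that*

$$
T_\varphi(F_+)=T_\varphi(F_-),\qquad \lim_{x\to0,\ x\in F_\pm\setminus\{0\}}\frac{f(x)}{|x|^m}=\pm1. \tag{7}
$$

*Consequently, $R(n,m)$ is the least depth of a tangent scheme exact at order $m$.*

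*Proof.* Adding constant stages, we may assume that the depth is $d$. Use Lemma 4.3, and put $i_{d+1}=e$ and $s_\nu=1/\nu$. For a real sequence $(\eta_\nu)$ define

$$
\alpha^l_\nu:=s_\nu^{-i_l}\Big(\eta_\nu-\sum_{i<i_l}\xi_i(c)s_\nu^i\Big),\qquad l=1,\dots,d+1.
$$

The number $\alpha_\nu^l$ involves only $c_1,\dots,c_{l-1}$. Choose $(\eta_\nu)$ so that $(\alpha^1_\nu)$ lies in $J_1$ and clusters at every point of $J_1$. Then $(\eta_\nu)$ is bounded, and $x_\nu:=\Psi(s_\nu,\eta_\nu)$ is a null sequence.

Let $l\le d$. Suppose that we have chosen $c_{<l}$, $b_{<l}$, and a subsequence along which $\varphi_t(b_{<t},x_\nu)\to b_t$ for $t<l$ and $(\alpha^l_\nu)$ clusters at every point of $J_l$. As a function of $c_l\in J_l$,

$$
\alpha_\nu^{l+1}=s_\nu^{\,i_l-i_{l+1}}\Big(\alpha^l_\nu-c_l-\sum_{i_l<i<i_{l+1}}\xi_i(c)\,s_\nu^{\,i-i_l}\Big)
$$

has the form required in Lemma 4.2. Apply that lemma with $\beta_\nu=\varphi_l(b_{<l},x_\nu)$. We obtain $c_l$ and a further subsequence along which $\beta_\nu$ tends to some $b_l$ and $(\alpha_\nu^{l+1})$ clusters at every real number.

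After $d$ steps we have a point $\xi=\xi(c)\in M$ and a subsequence of

$$
x_\nu=\gamma_\xi(s_\nu,\alpha_\nu^{d+1})
$$

which has a signature $b$ and along which $(\alpha_\nu^{d+1})$ clusters at both $1$ and $-1$. Let $F_\pm$ consist of $0$ and of the terms of a further subsequence on which $\alpha^{d+1}_\nu\to\pm1$. Every null sequence of $F_+$ or of $F_-$ has signature $b$, so both tangent sets equal $\{b\}$. The limits in (7) follow from (3). The last assertion follows from Theorem 3.3. □

**COROLLARY 4.5.** *Let $\varphi$ be a tangent scheme of depth less than $R(n,m)$, and consider any condition which depends only on $f$ and $T_\varphi(F)$. If it is necessary for a local minimum on all closed sets, it also holds in some problem with $\mu_m(f,F)=-1$. If it is sufficient on all closed sets, it fails in some problem with $\mu_m(f,F)=1$.*

*Proof.* The condition has the same truth value for $(f,F_+)$ and for $(f,F_-)$. □

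The condition is allowed to use the whole function $f$, so derivatives of higher order are of no help.

## 5. Application to semialgebraic and invariant schemes

The family of Proposition 4.1 also gives the sharp bound for schemes with parameters, and now the feasible sets can be taken to be arcs. We use the following facts [2], [8].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic function of two variables is continuous outside a semialgebraic set of dimension at most one.
- A nonempty semialgebraic set $S$ is a finite union of smooth manifolds of dimension at most $\dim S$, and $\dim(\operatorname{cl}S\setminus S)<\dim S$.
- Projections do not increase dimension. If a projection of $S$ has dimension at most $p$ and its fibers have dimension at most $q$, then $\dim S\le p+q$.

**LEMMA 5.1.** *Let $G$ be a semialgebraic multimapping from the half-plane $\{(s,\eta):s>0\}$ into $Z$. For all but finitely many $c\in\mathbb R$, the set*

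$$
G_c=\{w:\operatorname{dist}(w,G(s_\nu,\eta_\nu))\to0\}
$$

*is the same for all sequences $(s_\nu,\eta_\nu)\to(0_+,c)$. If $G$ is single-valued and bounded, this set is a singleton.*

*Proof.* First let $\chi$ be a bounded semialgebraic function on the half-plane. The closure of its set of discontinuities meets the line $s=0$ in a finite set. At any other point $(0,c)$, the function is continuous on a small half-disc, so its cluster values form an interval $I_c$. The set $\{(0,c)\}\times I_c$ lies in $\operatorname{cl}(\operatorname{gph}\chi)\setminus\operatorname{gph}\chi$, which has dimension at most one. Hence only finitely many $I_c$ are nondegenerate, and $\chi$ has a limit at $(0,c)$ for all but finitely many $c$.

Apply this to $\chi_w=\min\{1,\operatorname{dist}(w,G(\cdot))\}$ for $w$ in a countable dense subset of $Z$. Since $\chi_w$ is $1$-Lipschitz in $w$, all the functions $\chi_w$, $w\in Z$, have limits at $(0,c)$ for $c$ outside a countable set. The set of $c$ at which this fails is semialgebraic, hence finite. This proves the first assertion, and the second follows by compactness. □

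Definition 2 also makes sense on the half-plane, with $(s,\eta)$ in place of $x$ and with $s_\nu\to0_+$ in place of $x_\nu\to0$.

**LEMMA 5.2.** *Let $\psi$ be a semialgebraic scheme on the half-plane, of depth $k\ge1$ and without parameters, and let $e\ge0$. Let $\Sigma$ be the set of $\xi\in\mathbb R^e$ for which the two graphs $\eta=\sum_{i<e}\xi_is^i\pm s^e$ have different tangent sets. Then $\Sigma$ is semialgebraic and $\dim\Sigma\le k-1$.*

*Proof.* Membership in a tangent set is expressed by a first-order formula, so $\Sigma$ is semialgebraic. We argue by induction on $e$, for all $k$ simultaneously. The case $e=0$ is trivial.

Let $e\ge1$ and let $\Sigma_c$ be the fiber of $\Sigma$ over $\xi_0=c$. The substitution $\eta=c+s\eta'$ turns $\psi$ into another scheme of depth $k$ and lowers $e$ by one. Thus $\dim\Sigma_c\le k-1$ for every $c$.

Now let $c$ be outside the finite set given by Lemma 5.1 for $G=\psi_1$. Along every graph with $\xi_0=c$ we have $(s,\eta)\to(0_+,c)$. If $k=1$, both tangent sets equal $G_c$, so $\Sigma_c$ is empty. If $k\ge2$, the first limit $b_1$ depends only on $c$. Fixing it leaves a scheme of depth $k-1$, and the same substitution gives $\dim\Sigma_c\le k-2$. In both cases $\dim\Sigma\le k-1$. □

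**THEOREM 5.3.** *Let $k\ge1$ and $p\ge0$. A semialgebraic scheme on $\mathbb R^n$ of depth $k$ with $p$ parameters which is exact at order $m$ exists iff*

$$
p+k\ge R(n,m).
$$

*For each such scheme with $p+k<R(n,m)$, relation (7) holds for a polynomial $f$ of degree at most $m$ and two sets $F_\pm$ which are images of $[0,1]$ under injective polynomial mappings.*

*Proof.* Sufficiency is Theorem 3.3. Let $p+k\le d$, and put $F_\pm^\xi=\gamma_\xi([0,1],\pm1)$. The first coordinate of $\gamma_\xi$ is $s^N$. So these parametrizations are injective, and null sequences correspond to sequences $s_\nu\to0_+$.

Let $\Sigma$ be the semialgebraic set of $(a,\xi)\in\mathbb R^p\times\mathbb R^e$ for which the slices of $T_\varphi(F^\xi_+)$ and $T_\varphi(F^\xi_-)$ at $a$ differ. For fixed $a$, apply Lemma 5.2 to the scheme obtained by substituting $x=\Psi(s,\eta)$. This gives

$$
\dim\Sigma\le p+k-1<d.
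$$

The projection of $\Sigma$ on $\mathbb R^e$ therefore cannot contain the $d$-dimensional manifold $M$. For $\xi\in M$ outside this projection, the two tangent sets coincide, and (3) gives (7). □

Tangent sets are often defined with auxiliary scalings, such as $t_\nu$ and $r_\nu$ above. For schemes invariant under isometries, the bound $n$ at order two persists with arbitrary scalings of this kind, and one explicit pair of arcs serves for all schemes.

Let the orthogonal group $O(n)$ act continuously on a metric space $K$, and let $\Lambda$ be any set. An *invariant scheme* of depth $k$ consists of mappings $\varphi_l:K^{l-1}\times X_*\times\Lambda\to K$ such that

$$
\varphi_l(gb_{<l},gx,\tau)=g\,\varphi_l(b_{<l},x,\tau)\qquad\text{for all } g\in O(n).
$$

Here $T_\varphi(F)$ is the set of signatures of the sequences $(x_\nu,\tau_\nu)$, where $(x_\nu)$ is a null sequence of $F$ and $(\tau_\nu)$ is arbitrary.

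The projective tangent sets of order $k$ of [13, Definition 1] are of this type. Take $\tau=(t,r)$ with $t,r>0$, let $K=X\times\mathbb R^3$, and define

$$
\varphi_l=\Big(\frac{l!}{t^l}\Big(x-\sum_{1\le i<l}\frac{t^i}{i!}v_i\Big),\ t,\ r,\ \frac tr\Big),
$$

where $v_i$ is the first component of $b_i$. For $l=k$, multiply the first component by $r$.

**PROPOSITION 5.4.** *Let $f$ be the last coordinate function on $\mathbb R^n$ and let*

$$
F_\pm=\{(s^{n-1},s^n,\dots,s^{2n-3},\pm s^{2n-2}):0\le s\le1\}.
$$

*Then (7) holds with $m=2$ for every invariant scheme of depth $k<n$.*

*Proof.* The limits in (7) are clear. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis and let $\Gamma_l$ be the subgroup of $O(n)$ fixing $\mathbf e_1,\dots,\mathbf e_l$. Let $(x_\nu,\tau_\nu)$ have signature $b$, with $(x_\nu)$ in $F_+$ or in $F_-$. We show by induction that $\Gamma_l$ fixes $b_l$.

The component of $x_\nu$ orthogonal to $\mathbf e_1,\dots,\mathbf e_{l-1}$, once normalized, tends to $\mathbf e_l$. It can therefore be written $h_\nu\mathbf e_l$, with $h_\nu\in\Gamma_{l-1}$ tending to the identity. For $g\in\Gamma_l$, the isometry $h_\nu gh_\nu^{-1}$ belongs to $\Gamma_{l-1}$ and fixes $x_\nu$. By induction it fixes $b_{<l}$, so it fixes $\varphi_l(b_{<l},x_\nu,\tau_\nu)$. In the limit, $gb_l=b_l$.

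Since $k<n$, the reflection which changes the sign of the last coordinate fixes $b$. The reflected sequence thus has the same signature, and it lies in the other arc. □

## 6. Comparisons with other works

Second-order tangent sets characterize quadratic growth under assumptions such as second-order regularity [3] or parabolic regularity [10]. For general closed sets, Ouyang, Ye, and Zhang [11], following [13], [5], and [9], use the second-order tangent set together with the asymptotic cone. They obtain necessary conditions and sufficient conditions which differ by the strictness of the inequalities. That is a weaker requirement than exactness, and it is compatible with our results. Proposition 2.1 and Corollary 4.5 show that, for $n\ge3$, no use of these two tangent sets to $F$ can characterize quadratic growth on all closed sets. The same holds after adjoining countably many further tangent schemes of depth less than $n$. The negative examples we know of in the literature concern particular tangent sets. We are not aware of an earlier bound valid for a whole class of constructions.

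The alternative is to let the curvature term depend on the gradient or on a multiplier. This is done in [12], in the directional curvature functional of Christof and Wachsmuth [6], and with the second subderivative of the indicator function [1], [14]. For an abstract constraint in $\mathbb R^n$, these approaches rest on the lower limit of $\langle\ell,x\rangle/|x|^2$ in a given direction, with $\ell$ ranging over the unit sphere. They correspond to $(p,k)=(n-1,1)$, whereas the projective tangent set corresponds to $(p,k)=(0,2)$. By Theorem 5.3, the former pair is optimal among semialgebraic schemes, and each parameter removed from it costs one more limit. This measures the difference in selectivity noted in [13]. At order $m$, Studniarski [15] characterizes growth by a single lower limit which involves the objective itself. Theorem 5.3 shows that an exact semialgebraic scheme with a single limit needs $R(n,m)-1$ parameters, and no more.

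The device of Lemma 3.1 is not ours. It underlies the Frenet frames of sequences of Cabrer and Mundici [4] and the astral space of Dudík, Schapire, and Telgarsky [7]. The latter authors prove that astral space is not metrizable in dimension at least two. This is the closest antecedent of Theorem 4.4 known to us. It concerns a single compactification, and it does not address constructions in which later normalizations depend on earlier limits, as Penot's does.

Finally, our lower bounds concern arbitrary feasible sets, which is the setting of [13, section 3]. They do not apply to conditions intended only for convex sets or for a given class of structured constraints. We have not determined the least depth for such classes.
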